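\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Congestion Games on Metric Spaces: Pure Nash Equilibria up to a Constant Distortion of Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical congestion game with weighted edges (GCGWE), each player picks one resource. Its payoff is a decreasing, player- and resource-specific function of the weighted congestion it receives. Such games need not have pure Nash equilibria. In applications, however, the weights come from distances, and we ask what the triangle inequality contributes. Suppose the players lie in a metric space, and the weights a player receives are a non-increasing function of distance. We prove that some state becomes a pure Nash equilibrium once certain pairwise distances are divided by $2^{16}$. This constant is independent of the space, the payoffs, and the numbers of players and resources. No constant below $2$ works. If players may share locations, the spaces in which no distortion is ever needed are exactly the ultrametric spaces. For symmetric weights with $\min(S_{a,b},S_{b,c})\le\kappa S_{a,c}$, an equilibrium can be obtained by raising weights by factors of at most $\kappa^{18}$, and a factor of $\kappa$ can be necessary. The results concern existence only. They rest on a rounding theorem for fractional assignments in metric spaces.
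\end{abstract}

\section{Introduction}

When individuals share resources across space, the harm they do to one another fades with distance. Radios on one channel and shops selling one product are familiar examples. Southwell, Huang and Shou \cite{shs} introduced the graphical congestion game with weighted edges (GCGWE) to describe such situations. A matrix $S$ records the congestion $S_{m,n}$ that player $m$ causes player $n$ when they choose the same resource. Each player has its own decreasing payoff function for each resource.

The model is motivated by weights such as $S_{m,n}=d(m,n)^{-\alpha}$, where $d$ is physical distance. Yet none of the existence theorems in \cite{shs} uses distance. They require a tree, an acyclic graph, or symmetric weights together with either two resources or identical resources. A distance-based network with three different channels typically satisfies none of these conditions. This leads to our question: \emph{does the fact that the weights come from a metric bring the game any closer to having a pure Nash equilibrium?}

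Exact existence is too much to hope for, since it fails for three players on a line. We therefore measure how far the network must be altered, with the payoff functions left untouched, before an equilibrium appears. One might expect the answer to grow with the population, or with the dimension of the space. We show that it is bounded by an absolute constant.

The contributions are the following.
\begin{itemize}
\item If $S_{m,n}=g_n(d(m,n))$ for a metric $d$ and non-increasing functions $g_n$, then an equilibrium appears after some distances are divided by $2^{16}$ (Theorem~\ref{main}). The matrix $S$ may be asymmetric.
\item With shared locations allowed, a metric space guarantees exact equilibria in all such games if and only if it is ultrametric (Theorem~\ref{ultra}).
\item For symmetric weights, one number $\kappa$, computed from triples of players, bounds the factor by which the weights must be changed (Theorem~\ref{kappa}). For a fixed set of sites that may be populated arbitrarily, the worst-case factor lies between $\lfloor\sqrt\kappa\rfloor$ and $\kappa^{18}$ (Theorem~\ref{medium}). It is finite for power-law interference and infinite for the protocol model (Section~\ref{wireless}).
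\item Every fractional assignment of players to resources can be rounded so that the numbers of users in balls respect the floors and ceilings of their fractional values, up to a constant dilation of the radii (Theorem~\ref{round}).
\end{itemize}

\section{Related Work}

Congestion games go back to Rosenthal \cite{rosenthal}. Milchtaich \cite{milchtaich} proved that singleton games with player-specific payoffs have pure Nash equilibria. In our language, this is the case where all off-diagonal entries of $S$ are equal. He also gave a three-player counterexample with weighted players, and our Lemma~\ref{three} is in the same spirit. Graphical congestion games were introduced in \cite{bilo}. Ahmad et al.\ \cite{ahmad} proved existence for player-specific payoffs on unweighted trees and loops, and \cite{shs} treated weighted directed trees and acyclic graphs. Theorem~\ref{ultra} extends Milchtaich's theorem to hierarchical networks, which may be dense and asymmetric. Theorem~\ref{main} gives a guarantee in every metric space.

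Another line of work restricts the cost functions. Harks and Klimm \cite{hk} characterize the sets of continuous costs that guarantee equilibria in weighted congestion games. Approximate equilibria, with the error measured in cost, are studied in \cite{cfgs,cggpw}. The guarantees there depend on the class of cost functions. We measure the error in the network, which lets us allow all decreasing payoffs.

Our proofs borrow several ideas. Finding a fractional solution and rounding it to an exact solution of a nearby instance is the approach of Nguyen and Vohra \cite{nv} to stable matching. In an ultrametric space the balls are nested or disjoint, and our rounding theorem then follows, without dilation, from the bihierarchy theorem of Budish et al.\ \cite{bckm}. Symmetric ultrametric matrices are also closely tied to gross substitutes \cite{kc,hm}. In general metrics, lower bounds on ball counts are familiar from the bundles used in fault-tolerant clustering \cite{hhlls}. We need upper bounds at the same time, with no additive error beyond the ceiling, because one extra neighbor at short range can ruin a player's payoff. To get them we combine greedy clustering \cite{sta}, nested cubes of the kind built by Christ \cite{christ}, and the topological Hall theorem \cite{ah,meshulam}. Matroids and that theorem were brought together in \cite{ab}. We are not aware of an earlier two-sided result like Theorem~\ref{round}.

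\section{The Model}

\subsection{Game Formulation}

Following \cite{shs}, a \textbf{GCGWE} consists of:
\begin{itemize}
\item a set of players $\N=\{1,\dots,N\}$ and a finite set of resources $\R$;
\item a non-empty set $\R_n\subseteq\R$ of resources available to each player $n$;
\item a continuous, strictly decreasing payoff function $f_n^r:[0,\infty)\to\mathbb{R}$ for each $n$ and $r\in\R_n$;
\item a non-negative $N\times N$ matrix $S$ with zero diagonal.
\end{itemize}
A \textbf{state} $\X$ gives each player $n$ a resource $X_n\in\R_n$. The congestion that $n$ sees on resource $r$ is
$$c_n^r(\X)=\sum_{m\ne n:\,X_m=r}S_{m,n}.$$
The state is a \textbf{pure Nash equilibrium} if $f_n^{X_n}(c_n^{X_n}(\X))\ge f_n^r(c_n^r(\X))$ for all $n$ and all $r\in\R_n$.

\begin{mydef}
A GCGWE is \textbf{geometric} if its players are located in a metric space and $S_{m,n}=g_n(d(m,n))$ for $m\neq n$. Here $d(m,n)$ is the distance between the two locations, and each $g_n:[0,\infty)\to[0,\infty)$ is non-increasing.
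\end{mydef}

Players may share a location, so $d(m,n)=0$ is possible. We write $B(n,s)=\{m\in\N:d(n,m)\le s\}$. When the locations are distinct, a singular law such as $s^{-\alpha}$ is covered by making it constant on a sufficiently small interval at $0$.

\subsection{Equilibria up to a Change of Distances or Weights}

\begin{mydef}
Let $\lambda\ge1$. A state $\X$ of a geometric GCGWE is \textbf{$\lambda$-stable} if, for all $n$ and all $r\in\R_n\setminus\{X_n\}$,
$$f_n^{X_n}\big(c_n^{X_n}(\X)\big)\ \ge\ f_n^r\Big(\sum_{m:X_m=r}g_n\big(d(m,n)/\lambda\big)\Big).$$
\end{mydef}

Such a state is an exact equilibrium once the distances between users of different resources are divided by $\lambda$. The altered distances are not required to form a metric.

\begin{mydef}
Let $\rho\ge1$. A state $\X$ of a GCGWE is a \textbf{$\rho$-equilibrium} if $f_n^{X_n}(c_n^{X_n}(\X))\ge f_n^r(\rho\,c_n^r(\X))$ for all $n$ and all $r\in\R_n\setminus\{X_n\}$.
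\end{mydef}

Equivalently, $\X$ is a pure Nash equilibrium for the same payoff functions and some matrix $S'$ with $S\le S'\le\rho S$ entrywise. In one direction, multiply the weights between users of different resources by $\rho$. The other direction holds because payoffs are decreasing. It follows that
\begin{equation}\label{transfer}
\text{if } S\le S'\le\beta S,\text{ then a $\rho$-equilibrium for $S'$ is a $\beta\rho$-equilibrium for $S$.}
\end{equation}

\section{Results}

We first give two constructions of games without equilibria, which supply all our lower bounds. We then state the main theorem and derive its consequences. The longer proofs are in the appendix.

\subsection{GCGWEs without equilibria}\label{none}

Fix $\rho\ge1$. A \emph{switch} with levels $(\ell,h)$, where $0\le\rho\ell<h$, is a player with two available resources, called its \emph{input} and its \emph{output}. Its payoff on the output is $1/(2+x)$. Its payoff on the input is the affine function equal to $1$ at $x=\rho\ell$ and to $0$ at $x=h$. The output payoff lies strictly between $0$ and $1$. Hence, in any $\rho$-equilibrium, a switch uses its input if the congestion there is at most $\ell$, and uses its output if the congestion on its input is at least $h$.

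\begin{lemma}\label{three}
Suppose a matrix $S$ on three players $a,b,c$ has $S_{a,b}>\rho S_{c,b}$, $S_{b,c}>\rho S_{a,c}$ and $S_{c,a}>0$. Then some GCGWE with matrix $S$ and three resources has no $\rho$-equilibrium.
\end{lemma}

\emph{Proof:} Make all three players switches. Player $a$ has input $2$, output $1$ and levels $(0,S_{c,a})$. Player $b$ has input $1$, output $3$ and levels $(S_{c,b},S_{a,b})$. Player $c$ has input $1$, output $2$ and levels $(S_{a,c},S_{b,c})$. If $c$ uses $1$, then $a$ uses $2$, so $b$ uses $1$, so $c$ must use $2$. If $c$ uses $2$, then $a$ uses $1$, so $b$ uses $3$, so $c$ must use $1$. \done

The second construction needs only one inequality, but places several players at each site.

\begin{mydef}
A \textbf{medium} is a set $\Omega$ of sites with a symmetric function $W:\Omega\times\Omega\to[0,\infty)$. A GCGWE is \textbf{in this medium} if each player $n$ has a site $\omega_n$, with repetitions allowed, and $S_{m,n}=W(\omega_m,\omega_n)$ for $m\ne n$.
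\end{mydef}

\begin{theorem}\label{negative}
Let $k>\rho\ge1$, with $k$ an integer. Suppose sites $a,b,c$ of a medium, not necessarily distinct, satisfy $\min(W(a,b),W(b,c))>k\rho\,W(a,c)$. Then some GCGWE with $3k+2$ players at these sites has no $\rho$-equilibrium.
\end{theorem}

\emph{Proof Sketch:} One player at $b$ can drive away a player at $a$ and a player at $c$ together. Repeating this makes $k$ players at $a$ move in unison. This group takes the role of player $a$ in Lemma~\ref{three}. See Appendix~\ref{app:negative}. \done

\subsection{GCGWEs on metric spaces}

\subsubsection{A constant distortion always suffices}

\begin{theorem}\label{main}
Every geometric GCGWE has a $2^{16}$-stable state. There is a geometric GCGWE on the real line with no $\lambda$-stable state for any $\lambda<2$.
\end{theorem}

\emph{Proof Sketch:} Let the players split themselves among resources. For a player $n$ and a resource $r$, treat the radius at which the mass of $r$ around $n$ reaches $j$ as the distance to the $j$th nearest user of $r$. Kakutani's theorem gives a fractional assignment in which everyone responds optimally to these distances. We round it using Theorem~\ref{round} below. On a player's own resource, the true $j$th nearest user is then at most a constant factor closer than predicted. On every other resource it is at most a constant factor farther away. See Appendix~\ref{app:main}. \done

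A \textbf{fractional assignment} $p$ gives each player $n$ a probability vector $(p_n^r)_{r\in\R}$ supported on $\R_n$. The \textbf{mass} of resource $r$ in a set $A\subseteq\N$ is $\mu_r(A)=\sum_{n\in A}p_n^r$.

\begin{theorem}\label{round}
Let the players lie in a metric space, and let $p$ be a fractional assignment. There is a state $\X$, with $p_n^{X_n}>0$ for all $n$, such that the sets $U_r=\{n:X_n=r\}$ satisfy the following for every resource $r$ and every $s\ge0$:
\begin{enumerate}
\item[(a)] $|U_r\cap B(n,123s)|\ge\lfloor\mu_r(B(n,s))\rfloor$ for all $n\in\N$;
\item[(b)] $|U_r\cap B(n,s)|\le\lceil\mu_r(B(n,366s))\rceil$ for all $n\in U_r$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch:} For each resource, one hierarchy of clusters controls all balls of mass at least one. The correct roundings of these hierarchies are the bases of a matroid. Balls of smaller mass are controlled by a conflict graph, which forbids two very close users. The topological Hall theorem gives a conflict-free state that can be moved onto a base, each user moving at most three steps in the conflict graph. See Appendices~\ref{app:laminar}--\ref{app:round}. \done

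\subsubsection{The spaces that need no distortion}

A metric is an \textbf{ultrametric} if $d(a,c)\le\max(d(a,b),d(b,c))$ for all $a,b,c$. Such distances describe hierarchies, for example rooms within buildings within districts.

\begin{theorem}\label{ultra}
A metric space is ultrametric if and only if every geometric GCGWE located in it has a pure Nash equilibrium.
\end{theorem}

\emph{Proof:} Suppose $d(a,c)>t=\max(d(a,b),d(b,c))$. Let every $g_n$ be the indicator function $g$ of $[0,t]$. Theorem~\ref{negative}, with $W=g\circ d$, $\rho=1$ and $k=2$, gives an eight-player game with no equilibrium.

Now take a game in an ultrametric space, with positive distances $\delta_1<\dots<\delta_k$ between players. Put $\Lambda=2^{16}$, and replace each distance $\delta_i$ by $\Lambda^{2i}$. The ultrametric inequality still holds. Replace $g_n$ by the function equal to $g_n(0)$ on $[0,1]$, to $g_n(\delta_i)$ on $(\Lambda^{2i-2},\Lambda^{2i}]$, and to $0$ beyond $\Lambda^{2k}$. The matrix $S$ is unchanged, and dividing a distance by $\Lambda$ now changes no weight. So the $\Lambda$-stable state of Theorem~\ref{main} is a pure Nash equilibrium. \done

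Theorem~\ref{main} cannot be recovered from this special case by approximating the metric. An ultrametric that approximates $N$ equally spaced points on a line distorts some distance by a factor of at least $N-1$.

\subsection{GCGWEs on undirected graphs}

We now start from a symmetric matrix, with no geometry given.

\begin{mydef}
The \textbf{triangle constant} $\kappa(S)$ of a symmetric matrix $S$ is the least $\kappa\ge1$ such that $\min(S_{a,b},S_{b,c})\le\kappa S_{a,c}$ for all distinct $a,b,c$. It is $\infty$ if there is no such $\kappa$. For a medium, $\kappa(W)$ is defined in the same way, using all triples of sites, distinct or not.
\end{mydef}

\begin{theorem}\label{kappa}
Every GCGWE with a symmetric matrix of finite triangle constant $\kappa$ has a $\kappa^{18}$-equilibrium. For each $\kappa>1$, some such game has no $\rho$-equilibrium with $\rho<\kappa$.
\end{theorem}

\emph{Proof:} Since $\kappa$ is finite, any two players in the same connected component are joined by a positive weight. Components do not interact, so we may assume that all off-diagonal weights are positive. If $\kappa=1$, then $1/S_{m,n}$ is an ultrametric and Theorem~\ref{ultra} applies.

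Otherwise put $\alpha=\log_2\kappa$ and $q(m,n)=S_{m,n}^{-1/\alpha}$, with $q(n,n)=0$. Then $q$ is symmetric, positive off the diagonal, and satisfies $q(a,c)\le2\max(q(a,b),q(b,c))$. Frink's theorem (\cite{frink}; see \cite[Theorem 1.2]{schroeder}) states that any such $q$ admits a metric $d$ with $q/4\le d\le q$. The matrix $S'_{m,n}=d(m,n)^{-\alpha}$ satisfies $S\le S'\le\kappa^2S$. By Theorem~\ref{main}, the game with matrix $S'$ has a $2^{16}$-stable state. This is a $\kappa^{16}$-equilibrium for $S'$, since $2^{16\alpha}=\kappa^{16}$. Now apply (\ref{transfer}).

For the lower bound, use Lemma~\ref{three} with the symmetric weights $S_{a,b}=\kappa^2$, $S_{b,c}=\kappa$ and $S_{a,c}=1$. \done

The bound has no leading constant, so it tends to $1$ as $\kappa\to1$. This is why we need exact floors and ceilings in Theorem~\ref{round}.

The triangle constant is also the right parameter for each individual medium. Define the \textbf{margin} $\rho(W)$ as the infimum of the $\rho\geq1$ for which every GCGWE in the medium has a $\rho$-equilibrium.

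\begin{theorem}\label{medium}
Every medium satisfies $\lfloor\sqrt{\kappa(W)}\rfloor\le\rho(W)\le\kappa(W)^{18}$. In particular, the margin is finite if and only if the triangle constant is finite.
\end{theorem}

\emph{Proof:} Each game in the medium has $\kappa(S)\le\kappa(W)$, so Theorem~\ref{kappa} gives the upper bound. Let $k\le\sqrt{\kappa(W)}$ be an integer, and let $1\le\rho<k$. Then $k\rho<\kappa(W)$, so some triple of sites satisfies the hypothesis of Theorem~\ref{negative}. Hence $\rho(W)\ge k$. \done

\subsection{Summary of results}

Table~\ref{tab} collects the bounds. Every row allows player- and resource-specific payoffs, and any numbers of players and resources.

\begin{table}[h]
\caption{Worst-case factor needed to obtain a pure Nash equilibrium}\label{tab}
\begin{center}
\begin{tabular}{lcccc}
\hline
Network & Altered & At least & At most & Theorem\\
\hline
Geometric, all metrics & distances & $2$ & $2^{16}$ & \ref{main}\\
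Geometric, ultrametric & nothing & $1$ & $1$ & \ref{ultra}\\
Symmetric, $\kappa(S)=\kappa$ & weights & $\kappa$ & $\kappa^{18}$ & \ref{kappa}\\
One medium, $\kappa(W)=\kappa$ & weights & $\lfloor\sqrt\kappa\rfloor$ & $\kappa^{18}$ & \ref{medium}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Modeling Wireless Networks}\label{wireless}

In spectrum sharing, a $\rho$-equilibrium is a rest point for cautious radios. Such a radio changes channel only if the new channel would be better even with $\rho$ times the interference measured there. Theorem~\ref{medium} tells us for which propagation laws one value of $\rho$ serves all populations.

\begin{corollary}
Let $\Omega$ be a Euclidean space of positive dimension, and let $W(a,b)=g(\|a-b\|)$ with $g:[0,\infty)\to[0,\infty)$ non-increasing. The margin is finite if and only if there is a constant $\kappa$ with $g(s)\le\kappa\,g(2s)$ for all $s$.
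\end{corollary}

\emph{Proof:} Suppose such a $\kappa\geq 1$ exists, and put $s=\max(\|a-b\|,\|b-c\|)$. Then $\min(W(a,b),W(b,c))=g(s)\le\kappa g(2s)\le\kappa W(a,c)$. Conversely, if $\kappa(W)$ is finite, then three collinear points at spacing $s$ give $g(s)\le\kappa(W)g(2s)$. Apply Theorem~\ref{medium}. \done

The power law $(1+s)^{-\alpha}$ has a finite margin. The protocol model, in which interference stops at a fixed range, does not. Neither does a law with exponential absorption. The physical model was preferred in \cite{shs} for its realism, and we see that it also has a stability property which the protocol model lacks.

For users at distinct points with $S_{m,n}=P\,d(m,n)^{-\alpha}$, Theorem~\ref{main} gives a $2^{16\alpha}$-equilibrium. Exponential dependence on $\alpha$ is unavoidable. Let $\varphi$ be the golden ratio, and place $a,b,c$ at $0,1,\varphi^2$ on a line. Their distances are $1,\varphi,\varphi^2$, so Lemma~\ref{three} gives a game with no $\rho$-equilibrium whenever $\rho<\varphi^\alpha$.

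This description assumes equal powers and puts each receiver at its transmitter. If the true matrix satisfies $S_{m,n}\le P\,d(m,n)^{-\alpha}\le\beta S_{m,n}$, then (\ref{transfer}) costs a further factor $\beta$. Some restriction on the powers is necessary. For equidistant users $a,b,c$ with powers $P,P^2,1$, Lemma~\ref{three} applies whenever $\rho<P$.

\section{Conclusion}

The triangle inequality keeps every geometric GCGWE within a constant distortion of distances from a game with a pure Nash equilibrium. The ultrametric inequality is exactly what removes the distortion. In a symmetric medium, the corresponding change of weights is polynomially related to the triangle constant.

Our constants are not optimized, and they are far too large for engineering use. We do not know whether the best distortion is $2$. The proof uses two topological existence theorems, and it gives neither an efficient algorithm nor a convergent dynamics. Finding either would be a natural next step.

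\section{Appendix}

\subsection{Proof of Theorem \ref{negative}}\label{app:negative}

Write $x=W(a,b)$, $y=W(b,c)$ and $z=W(a,c)$. By symmetry assume $x\ge y$, so that $y>k\rho z\geq 0$. Place players $a_1,\dots,a_k$ at $a$, players $b_0,\dots,b_k$ at $b$, and players $c_0,\dots,c_k$ at $c$. All are switches, as defined in Section~\ref{none}. In the table, $1\le i\le k$, and different symbols denote different resources.
\begin{center}
\begin{tabular}{cccc}
\hline
Player & Input & Output & Levels\\
\hline
$b_0$ & $o$ & $o'$ & $(y,kx)$\\
$c_0$ & $o$ & $e_1$ & $(kz,y)$\\
$b_i$ & $e_i$ & $e'_i$ & $(0,y)$\\
$a_i$ & $e'_i$ & $o$ & $(z,y)$\\
$c_i$ & $e'_i$ & $e_{i+1}$ & $(z,y)$\\
\hline
\end{tabular}
\end{center}
Each pair of levels satisfies $\rho\ell<h$.

Suppose there is a $\rho$-equilibrium. If $c_{i-1}$ uses its output, then $b_i$ sees $y$ on $e_i$ and uses its output. Then $a_i$ and $c_i$ see at least $y$ on $e'_i$ and use their outputs. If $c_{i-1}$ uses its input, then $b_i$ sees $0$ on $e_i$ and uses its input. Then $a_i$ and $c_i$ see at most $z$ on $e'_i$ and use their inputs. By induction, no $a_i$ uses $o$ if $c_0$ does, and every $a_i$ uses $o$ if $c_0$ does not.

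If $c_0$ uses $o$, then $b_0$ sees $y$ there and uses $o$. So $c_0$ sees $y$ on $o$ and cannot be using it. If $c_0$ does not use $o$, then $b_0$ sees $kx$ there and uses $o'$. So $c_0$ sees $kz$ on $o$ and must be using it. Both cases are contradictory. \done

\subsection{Proof of Theorem \ref{main}}\label{app:main}

We use Theorem~\ref{round}, which is proved independently below. For a fractional assignment $p$, a player $n$, a resource $r\in\R_n$ and $1\le j\le N$, define
$$s_j^-=\min\{s\ge0:\mu_r(B(n,s))\ge j\},\qquad s_j^+=\min\{s\ge0:\mu_r(B(n,s))>j\}.$$
The minimum of the empty set is $\infty$, and we put $g_n(\infty)=0$. Since $s_j^-\le s_j^+$, the interval
$$I_n^r(p)=\Big[\sum_{j=1}^N g_n(s_j^+/366),\ \sum_{j=1}^N g_n(s_j^-/366)\Big]\subseteq[0,Ng_n(0)]$$
is non-empty.

There are finitely many balls, so all strict inequalities $\mu_r(B)<j$ and $\mu_r(B)>j$ persist when $p$ is replaced by a sufficiently close $p'$. Such a replacement cannot decrease $s_j^-$ or increase $s_j^+$. Hence $I_n^r(p')\subseteq I_n^r(p)$, and $I_n^r$ has a closed graph.

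Consider pairs $(p,u)$, where $p$ is a fractional assignment and $u_n^r\in[0,Ng_n(0)]$ for each $n$ and $r\in\R_n$. Map $(p,u)$ to the set of pairs $(p',u')$ such that
\begin{itemize}
\item each $p'_n$ is supported on the resources $r\in\R_n$ that maximize $f_n^r(u_n^r)$, and
\item each coordinate of $u'$ lies in the corresponding interval $I_n^r(p)$.
\end{itemize}
The domain is compact and convex, the values are non-empty and convex, and the graph is closed. By Kakutani's theorem there is a fixed point $(p,u)$. Let $\X$ be the state obtained from $p$ by Theorem~\ref{round}. Fix a player $n$, and let $r=X_n$ and $q\in\R_n\setminus\{r\}$.

First consider $r$. If the $j$th nearest other user of $r$ is at distance $t$ from $n$, then $B(n,t)$ contains at least $j+1$ users, counting $n$. Part (b) gives $\mu_r(B(n,366t))>j$, so $t\ge s_j^+/366$. Summing over $j$ gives
$$c_n^r(\X)\le\min I_n^r(p)\le u_n^r.$$

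Next consider $q$, with the radii $s_j^-$ now taken for $q$. If $s_j^-$ is finite, part (a) gives at least $j$ users of $q$ in $B(n,123s_j^-)$, and none of them is $n$. Since $123\cdot366<2^{16}$, the distance $t$ to the $j$th nearest user satisfies $t/2^{16}\le s_j^-/366$. Therefore
$$\sum_{m:X_m=q}g_n\big(d(m,n)/2^{16}\big)\ge\max I_n^q(p)\ge u_n^q.$$

Finally, $p_n^r>0$ implies $f_n^r(u_n^r)\ge f_n^q(u_n^q)$. As payoffs are decreasing, these three inequalities show that $\X$ is $2^{16}$-stable.

For the lower bound, let every $g_n$ be the indicator function of $[0,1]$. Apply Theorem~\ref{negative} to the points $0,1,2$, with $\rho=1$ and $k=2$. The resulting game has no pure Nash equilibrium. Dividing distances by $\lambda<2$ changes none of its weights, so it has no $\lambda$-stable state. \done

\subsection{A Lemma on Balls of Mass at Least One}\label{app:laminar}

A family of sets is \emph{laminar} if any two members are nested or disjoint. Given non-negative masses $\mu$ on the underlying points, a set $Y$ is \emph{balanced} on the family if $\lfloor\mu(L)\rfloor\le|Y\cap L|\le\lceil\mu(L)\rceil$ for every member $L$.

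For masses $\mu$ on $\N$ with $\mu(\N)\ge1$, define the \emph{unit radius}
$$\sigma(x)=\min\{s\ge0:\mu(B(x,s))\ge1\}.$$
The triangle inequality gives $|\sigma(x)-\sigma(y)|\le d(x,y)$.

\begin{lemma}\label{laminar}
If $\mu(\N)\ge1$, there is a laminar family on $\N$ such that every balanced set $Y$ satisfies
$$|Y\cap B(x,s)|\le\lceil\mu(B(x,61s))\rceil\quad\text{and}\quad|Y\cap B(x,61s)|\ge\lfloor\mu(B(x,s))\rfloor$$
whenever $s>0$ and $\mu(B(x,s))\ge1$.
\end{lemma}

\emph{Proof:} \textbf{Anchors and cores.} Scan the points in order of non-decreasing $\sigma$. Declare $x$ an \emph{anchor} unless an earlier anchor lies within distance $4\sigma(x)$. The set $A$ of anchors has two properties:
\begin{enumerate}
\item[(A1)] each $x$ has an anchor $b$ with $d(x,b)\le4\sigma(x)$ and $\sigma(b)\le\sigma(x)$;
\item[(A2)] distinct anchors satisfy $d(a,b)>4\max(\sigma(a),\sigma(b))$.
\end{enumerate}
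For each $x$, fix a nearest anchor $\nu(x)$. The \emph{core} of an anchor $b$ is $Q_b=B(b,\sigma(b))$, and it has mass at least one. By (A2), $\nu(x)=b$ for all $x\in Q_b$. In particular, the cores are disjoint.

\textbf{Clusters.} Choose an integer $k_0$ with $2^{k_0}$ smaller than every distance between distinct anchors. For integers $k\le k_0$, put $A_k=A$ and $\nu_k=\nu$. For $k>k_0$, let $A_k$ be a maximal subset of $A_{k-1}$ with pairwise distances greater than $2^k$. Let $\pi_k$ send each point of $A_{k-1}$ to a point of $A_k$ within distance $2^k$, and put $\nu_k=\pi_k\circ\nu_{k-1}$. Then $\nu_k$ fixes $A_k$, and
\begin{equation}\label{drift}
d(\nu(x),\nu_k(x))\le2^{k+1}.
\end{equation}
The \emph{clusters of level $k$} are the sets
$$L_k(a)=\{x:\ d(x,\nu(x))\le2^k,\ \nu_k(x)=a\},\qquad a\in A_k.$$
We have $L_k(a)\subseteq B(a,3\cdot2^k)$. Clusters of one level are disjoint, and each lies in a cluster of the next level.

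Our family consists of all clusters and all cores. To see that it is laminar, compare a core $Q_b$ with the clusters of level $k$.
\begin{enumerate}
\item[(i)] If $\sigma(b)\le2^k$, then $Q_b\subseteq L_k(\nu_k(b))$.
\item[(ii)] If $\sigma(b)>2^k$, then all other anchors are farther than $2^{k+2}$ from $b$. By (\ref{drift}), $\nu_k(x)=b$ if and only if $\nu(x)=b$. Hence $L_k(b)=B(b,2^k)\subseteq Q_b$, and the other clusters of level $k$ miss $Q_b$.
\end{enumerate}

\textbf{The clusters that meet a ball.} Let $B=B(x,s)$ have mass at least one, so that $\sigma(x)\le s$. Choose $k$ with $5s\le2^k<10s$. By (A1) there is an anchor $b$ with $d(x,b)\le4s$ and $\sigma(b)\le s$. Every point of $B$ is within $5s$ of $b$, so the clusters of level $k$ cover $B$. Let $J$ be the set of $a\in A_k$ for which $L_k(a)$ meets $B$. These clusters lie in $B(x,s+6\cdot2^k)$, and hence in $B'=B(x,61s)$.

We claim that $Q_a\subseteq L_k(a)$ for each $a\in J$. Otherwise $\sigma(a)>2^k$ by (i), and so $a\ne b$. By (ii), $d(a,x)\le2^k+s$. Then $d(a,b)\le2^k+5s\le2^{k+1}$, contradicting (A2).

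Moreover, at most one of these cores meets $B$. If $Q_a$ and $Q_{a'}$ both did, (A2) would give
$$d(a,a')\le\sigma(a)+\sigma(a')+2s<\tfrac12d(a,a')+2s.$$
Thus $d(a,a')<4s<2^k$, which is impossible in $A_k$. Choose $a_0\in J$ so that the cores of all other members of $J$ miss $B$.

\textbf{Counting.} Let $Y$ be balanced, and let $L=L_k(a)$ with $a\in J\setminus\{a_0\}$. The set $L\setminus B$ contains $Q_a$, so it has mass at least one and contains a point of $Y$. This absorbs the rounding error of $L$ in both directions:
$$|Y\cap L\cap B|\le\lceil\mu(L)\rceil-1\le\mu(L),\qquad |Y\cap L|\ge\mu(L)-1\ge\mu(L\cap B).$$
For $L=L_k(a_0)$, balance gives $|Y\cap L\cap B|<\mu(L)+1$ and $|Y\cap L|>\mu(L\cap B)-1$. Summing over $J$, we obtain
$$|Y\cap B|<\mu(B')+1,\qquad|Y\cap B'|>\mu(B)-1.$$
The left-hand sides are integers, so the lemma follows. \done

\subsection{A Lemma on Conflict-Free Transversals}\label{app:hall}

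For a finite simplicial complex $K$, let $\eta(K)$ be the largest $k$, possibly $\infty$, such that the reduced real homology $\tilde H_j(K)$ vanishes for all $j\le k-2$. Write $K[Z]$ for the subcomplex induced on $Z$. We use four published results.
\begin{enumerate}
\item[(F1)] \emph{Topological Hall theorem} (\cite{ah,meshulam}; see \cite[Proposition 5.1]{abm}). Let $E_1,\dots,E_N$ partition the vertices of $K$. If $\eta(K[\bigcup_{n\in I}E_n])\ge|I|$ for every non-empty $I\subseteq\{1,\dots,N\}$, then some face of $K$ has exactly one vertex in each $E_n$.
\item[(F2)] The complex of independent sets of a matroid of rank $k$ has $\eta\ge k$ \cite{bjorner}.
\item[(F3)] Given a bipartite graph with a matroid on one side, the subsets of the other side that can be matched onto independent sets are the independent sets of a matroid \cite{oxley}.
\item[(F4)] \emph{Matroid intersection} \cite{oxley}. Two matroids on $Z$ have a common independent set of size $\min_{Z'\subseteq Z}(\rk_1(Z')+\rk_2(Z\setminus Z'))$.
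\end{enumerate}

We also need a standard argument about links, which we include for completeness.

\begin{lemma}\label{link}
Let $M$ be a set and $k$ an integer. Suppose that, for every face $F$ of $K$ disjoint from $M$ (including $F=\emptyset$), the complex $K_F=\{T\subseteq M:F\cup T\in K\}$ has $\eta(K_F)\ge k-|F|$. Then $\eta(K)\ge k$.
\end{lemma}

\emph{Proof:} Use induction on the number of vertices outside $M$. If there are none, then $K=K_\emptyset$. Otherwise let $v$ be one. The deletion $K-v$ satisfies the hypothesis with $k$, and the link of $v$ satisfies it with $k-1$. So for $j\le k-2$, both outer terms vanish in the Mayer--Vietoris sequence $\tilde H_j(K-v)\to\tilde H_j(K)\to\tilde H_{j-1}(\operatorname{lk}v)$. \done

Call a set of vertices of a graph \emph{conflict-free} if it spans no edge.

\begin{lemma}\label{hall}
Let a finite set $E$ be partitioned into $E_1,\dots,E_N$. Let $p$ be non-negative weights on $E$ with $p(E_n)=1$ for all $n$. Let $\M$ be a matroid on $E$ with $\rk(Z)\ge p(Z)$ for all $Z\subseteq E$. Let $G$ be a graph on $E$ in which every ball of radius $2$ has weight at most one.

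Then there are a conflict-free set $X$, with exactly one element in each $E_n$, and an injection $\psi:X\to E$, such that $\psi(X)$ is independent in $\M$ and $\operatorname{dist}_G(e,\psi(e))\le3$ for all $e\in X$.
\end{lemma}

\emph{Proof:} Consider the subsets of $E$ that can be mapped injectively onto an independent set of $\M$, with each element moving a distance of at most $3$ in $G$. By (F3), they are the independent sets of a matroid $\M'$. Let $K$ be the complex of sets that are conflict-free and independent in $\M'$. Since $p(\bigcup_{n\in I}E_n)=|I|$, it is enough by (F1) to prove that $\eta(K[Z])\ge k$ for every $Z\subseteq E$, where $k=\lceil p(Z)\rceil$.

Choose a maximal subset $D\subseteq Z$ whose pairwise distances in $G$ are at least $3$. By maximality, we can partition $Z$ into sets $Z_m$, for $m\in D$, with $Z_m$ inside the ball of radius $2$ about $m$. Each has $p(Z_m)\le1$. Hence the partition matroid that allows one element from each $Z_m$ also has rank at least $p(Z')$ on every $Z'\subseteq Z$. Apply (F4) to this matroid and the restriction of $\M$ to $Z$. We get a set $M\subseteq D$ of size $k$, and elements $y_m\in Z_m$ for $m\in M$, such that $\{y_m:m\in M\}$ is independent in $\M$.

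We check the hypothesis of Lemma~\ref{link} for $K[Z]$ and $M$. Let $F$ be a face of $K[Z]$ disjoint from $M$. Let $M_F$ consist of the elements of $M$ with no neighbor in $F$. Since $M$ is conflict-free, $K_F$ is the complex of independent sets of the contraction $\M'/F$, restricted to $M_F$. This matroid has rank
$$\rk_{\M'}(F\cup M_F)-|F|.$$

For $m\in M_F$, put $e_m=m$. For $m\in M\setminus M_F$, let $e_m$ be a neighbor of $m$ in $F$. The $k$ elements $e_m$ are distinct, because members of $M$ are at distance at least $3$ from one another. Also $\operatorname{dist}_G(e_m,y_m)\le3$. So the $e_m$ form an independent set of $\M'$ inside $F\cup M_F$, and the rank above is at least $k-|F|$. By (F2), $\eta(K_F)\ge k-|F|$. Lemma~\ref{link} now gives $\eta(K[Z])\ge k$. \done

\subsection{Proof of Theorem \ref{round}}\label{app:round}

Let $E=\{(n,r):p_n^r>0\}$, give $(n,r)$ the weight $p_n^r$, and let $E_n$ be the set of pairs belonging to player $n$. Call a resource $r$ \emph{heavy} if $\mu_r(\N)\ge1$. For heavy $r$, let $\sigma_r$ be the unit radius for $\mu_r$, and let $\mathcal{L}_r$ be the family given by Lemma~\ref{laminar}.

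\textbf{The matroid.} Form a laminar family $\mathcal{L}$ on $E$ from the following sets: $E$ itself, all singletons, the sets $(\N\times\{r\})\cap E$ for all $r$, and the sets $(L\times\{r\})\cap E$ for heavy $r$ and $L\in\mathcal{L}_r$. Consider the subsets of $E$ that are balanced on $\mathcal{L}$ with respect to $p$. Each has exactly $N$ elements, since $p(E)=N$. The incidence matrix of a laminar family is totally unimodular, so $p$ is a convex combination of indicator vectors of balanced sets (see \cite{bckm}). In particular, balanced sets exist.

They are the bases of a matroid $\M$. To verify the exchange axiom, take balanced sets $Y,Y'$ and an element $e\in Y\setminus Y'$. Say that $L\in\mathcal{L}$ has a \emph{surplus} if $|Y\cap L|>|Y'\cap L|$, and a \emph{deficit} if $|Y\cap L|<|Y'\cap L|$. Let $L^*$ be the smallest member that contains $e$ and has no surplus. It exists because $E$ has no surplus, and it is not $\{e\}$. The maximal members properly inside $L^*$ partition it. The one containing $e$ has a surplus, so another has a deficit. Descending in this way through members with a deficit, we reach a singleton $\{e'\}$ with $e'\in Y'\setminus Y$. Replacing $e$ by $e'$ lowers counts only on members with a surplus, and raises them only on members with a deficit. Every count stays between those of $Y$ and $Y'$, so the new set is balanced.

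Since $p$ is a convex combination of bases, $\rk(Z)\ge p(Z)$ for all $Z\subseteq E$.

\textbf{The conflict graph.} For heavy $r$, join distinct elements $(n,r)$ and $(m,r)$ of $E$ when
$$5\,d(n,m)<\max(\sigma_r(n),\sigma_r(m)).$$
The graph $G$ has no other edges. The maximum is at most $\sigma_r(n)+d(n,m)$. So along an edge we have $d(n,m)<\frac14\sigma_r(n)$ and $\sigma_r(m)<\frac54\sigma_r(n)$. If a path of one, two or three edges joins $(n,r)$ to $(m,r)$, it follows that
\begin{equation}\label{short}
d(n,m)<\Big(\frac14+\frac5{16}+\frac{25}{64}\Big)\sigma_r(n)<\sigma_r(n).
\end{equation}
By symmetry, $d(n,m)<\sigma_r(m)$ as well. By (\ref{short}) and the definition of $\sigma_r$, the ball of radius $2$ about a non-isolated vertex of $G$ has weight less than one. An isolated vertex has weight at most one.

\textbf{The rounding.} Apply Lemma~\ref{hall}. The set $X$ defines a state $\X$ with $p_n^{X_n}>0$. The set $Y=\psi(X)$ is independent and has $N$ elements, so it is balanced. Put $Y_r=\{n:(n,r)\in Y\}$. Edges of $G$ never join different resources, so $\psi$ induces bijections $\psi_r:U_r\to Y_r$.

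If $r$ is not heavy, then $|U_r|=|Y_r|\le1$. Part (a) holds because its right-hand side is zero. Part (b) holds because $p_n^r>0$ for $n\in U_r$.

Now let $r$ be heavy. The set $Y_r$ is balanced on $\mathcal{L}_r$, and (\ref{short}) gives
\begin{equation}\label{move}
d(m,\psi_r(m))\le\min\big(\sigma_r(m),\sigma_r(\psi_r(m))\big)\qquad\text{for all }m\in U_r.
\end{equation}
We may assume $s>0$, since balls of sufficiently small radius coincide with balls of radius zero.

For (a), we may also assume $\mu_r(B(n,s))\ge1$, so that $\sigma_r(n)\le s$. By Lemma~\ref{laminar}, $Y_r$ has at least $\lfloor\mu_r(B(n,s))\rfloor$ points in $B(n,61s)$. Each of them has unit radius at most $62s$. By (\ref{move}), their preimages under $\psi_r$ lie in $B(n,123s)$.

For (b), let $n\in U_r$. If $n$ is the only user of $r$ in $B(n,s)$, the bound holds because $p_n^r>0$. Otherwise, let $m$ be any other user in this ball. The pairs $(n,r)$ and $(m,r)$ are not adjacent, so $\max(\sigma_r(n),\sigma_r(m))\le5s$. By (\ref{move}), $\psi_r$ maps $U_r\cap B(n,s)$ injectively into $Y_r\cap B(n,6s)$. The ball $B(n,6s)$ has mass at least one, because $\sigma_r(n)\le5s$. Lemma~\ref{laminar} therefore gives
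$$|U_r\cap B(n,s)|\le|Y_r\cap B(n,6s)|\le\lceil\mu_r(B(n,366s))\rceil.$$
This proves the theorem. \done

\end{document}
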